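\documentclass{siamltex1213}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\uH}{\underline{H}}
\newcommand{\uI}{\underline{I}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\etaall}{\eta_{\rm all}}

\title{Worst--case loss of symmetry in the backward error of the two--level orthogonal Arnoldi method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For well--scaled matrices $A$ and $B$, the two--level orthogonal Arnoldi (TOAR) method computes a subspace close to a second--order Krylov subspace of nearby matrices.
We ask whether the nearby matrices can be taken Hermitian when $A$ and $B$ are Hermitian.
In the normwise model of rounding errors of size $\epsilon$, the worst--case answer is negative.
After $k$ steps, the Hermitian mixed forward--backward error of the computed subspace is $O(\epsilon^{1/k})$, and for complex data, $k\geq106$ and small $\epsilon$ it can exceed a constant times $\epsilon^{74/k}/k$.
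If one perturbation has to account for all the nested subspaces of the computed basis, the error can reach an absolute constant in $O(\log(1/\epsilon))$ steps.
This happens for real problems with positive definite coefficients, in runs that stay uniformly away from breakdown and deflation, and for such runs this number of steps is of optimal order.
In contrast, for hyperbolic problems with definiteness margin $\gamma$, the Hermitian error of the computed subspace is $O(\epsilon\gamma^{-3/2})$ for every $k$.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}\label{sec:intro}

Let $A,B\in\C^{n\times n}$ and $r_{-1},r_0\in\C^n$.
The recurrence
\[
r_i=Ar_{i-1}+Br_{i-2},\quad i\geq1,
\]
generates the nested \emph{second--order Krylov subspaces} of Bai and Su \cite{SOAR},
\[
\mathcal{G}_j(A,B;r_{-1},r_0):=\spn\{r_{-1},r_0,\hdots,r_{j-1}\},\quad j\geq0.
\]
They serve as projection spaces for the quadratic $\lambda^2I-\lambda A-B$.
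One reason for projecting the quadratic, and not a linearization, is that Hermitian coefficients remain Hermitian.

The standard way of computing orthonormal bases of these subspaces is the \emph{two--level orthogonal Arnoldi (TOAR)} method.
Lu, Su and Bai \cite{TOAR} proved that it is backward stable as an Arnoldi process for the companion matrix.
Meerbergen and P\'erez \cite{MP} then proved that, for well--scaled data, the computed subspace is close to a second--order Krylov subspace of a nearby pair $(A+\Delta A,B+\Delta B)$.
Their perturbations are not Hermitian in general, even if $A$ and $B$ are.
So the nearby problem need not describe a mechanical system when the given one does.
\emph{Can $\Delta A$ and $\Delta B$ be chosen Hermitian?}

For ordinary Krylov subspaces of a Hermitian matrix the answer is yes; see \cite{Stewart}.
Structured backward errors have also been determined for prescribed eigenpairs and invariant pairs, by Tisseur \cite{chart} and Adhikari and Alam \cite{AA} for matrices, and by Gnazzo and Robol \cite{GR} for symmetric nonlinear eigenvalue problems.
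The last of these works is the closest to our question.
It keeps the computed vectors fixed, and its bound contains the norm of a pseudoinverse that depends on them.
We allow the subspace to move and leave the starting vectors free, as in \cite{MP}, and we look for a priori bounds.
The difficulties of methods that orthogonalize in an indefinite inner product \cite{CR,PC} are a separate matter, since TOAR uses the Euclidean one.

We show that the answer is no, and we estimate the loss from both sides.
Theorem \ref{thm:real} gives real symmetric problems for which, after $O(\log(1/\epsilon))$ steps, the computed nested subspaces are at a constant distance from those of every nearby Hermitian problem.
Theorem \ref{thm:complex} treats the last subspace alone, which is the setting of \cite{MP}.
It shows that, for complex data, no bound $f(k)\epsilon^a$ holds with a fixed $a>0$, whatever the function $f$.
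Theorem \ref{thm:upper} gives upper bounds which show that the number of steps in the first result (away from breakdown and deflation) and the exponent in the second have the right order.
It also shows that the loss does not occur for hyperbolic problems with a fixed margin.

The lower bounds concern the worst case, for small $\epsilon$, within the error model of \cite{TOAR,MP}.
They make no claim about the errors that a particular implementation typically commits.

We use the following notation.
Boldface letters denote matrices and vectors with two block rows, written $V^{[1]}$ and $V^{[2]}$.
The matrix $X$ without its last column is $X_-$, and $\uI:=(I_k)_-\in\C^{k\times(k-1)}$.
A Hessenberg matrix is always upper Hessenberg, and it is unreduced if no subdiagonal entry vanishes.
The norm $\|\cdot\|$ is the spectral norm.
For subspaces, $\dist(\mathcal S,\mathcal T):=\|P_{\mathcal S}-P_{\mathcal T}\|$, where $P_{\mathcal S}$ and $P_{\mathcal T}$ are the orthogonal projectors.
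This number equals $1$ if the dimensions differ, and $\|(I-P_{\mathcal T})P_{\mathcal S}\|$ otherwise \cite{SS}.
We write $O(\xi)$ for a quantity whose norm is at most an absolute constant times $\xi$.
The letters $c$ and $\epsilon_0$ denote positive absolute constants, and ``small'' means smaller than a suitable one.
None of these constants depends on $n$ or $k$, and we have not tried to optimize them.

\section{The TOAR method and the stability analysis by Meerbergen and P\'erez}\label{sec:TOAR}

Let
\[
C(A,B):=\begin{bmatrix}A&B\\I&0\end{bmatrix}\quad\mbox{and}\quad
J(A):=\begin{bmatrix}0&I\\I&-A\end{bmatrix}.
\]
The $j$th Krylov subspace $\mathcal K_j$ of $C(A,B)$ with starting vector $\left[\begin{smallmatrix}r_0\\r_{-1}\end{smallmatrix}\right]$ is spanned by the vectors $\left[\begin{smallmatrix}r_i\\r_{i-1}\end{smallmatrix}\right]$ with $0\leq i<j$.
Hence the bottom blocks of its elements form $\mathcal G_{j-1}$, and the top and bottom blocks together span $\mathcal G_j$.
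TOAR stores an Arnoldi basis of $\mathcal K_k$ through its coordinates in an orthonormal basis of $\mathcal G_k$.
We describe its output as follows.

\begin{definition}\label{def:run}
An \emph{$\epsilon$--run} of length $k\geq2$ for $(A,B)$ consists of matrices $Q\in\C^{n\times d}$, with $d\leq k+1$, and $\mathbf U\in\C^{2d\times k}$, both with orthonormal columns, and an unreduced Hessenberg matrix $\uH\in\C^{k\times(k-1)}$, such that
\begin{equation}\label{eq:run}
\|C(A,B)\mathbf V_--\mathbf V\uH\|\leq\epsilon,\quad\mbox{where }\mathbf V:=(I_2\otimes Q)\mathbf U.
\end{equation}
We set $\mathcal S_k:=\spn\{Q\}$ and $\beta:=\min_j|h_{j+1,j}|$.
The run is \emph{deflation--free} if $d=k+1$ and
$K:=\begin{bmatrix}U^{[2]}&U^{[1]}e_k\end{bmatrix}$
is upper triangular and nonsingular.
In that case $\nu:=\|K^{-1}\|$, and $\mathcal S_j$ is the span of the first $j+1$ columns of $Q$, for $0\leq j\leq k$.
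\end{definition}

For $\|A\|,\|B\|\leq1$, the analysis in \cite{TOAR} yields \eqref{eq:run} with $\epsilon$ a modest multiple of the unit roundoff, once the computed factors have been orthonormalized exactly.
The triangular form of $K$ is the one that TOAR produces when the first column of $Q$ is parallel to $r_{-1}$.
A small $\beta$ signals a near breakdown, and a large $\nu$ a near deflation.

For Hermitian $A$ and $B$, we define the \emph{Hermitian mixed error} of a run as
\begin{equation}\label{eq:eta}
\eta:=\inf\,\max\left\{\|A'-A\|,\ \|B'-B\|,\ \dist\big(\mathcal S_k,\mathcal G_k(A',B';r'_{-1},r'_0)\big)\right\},
\end{equation}
where the infimum is over all Hermitian $A',B'$ and all $r'_{-1},r'_0\in\C^n$.
For a deflation--free run we define $\etaall$ in the same way, using the largest of the distances between $\mathcal S_j$ and $\mathcal G_j(A',B';r'_{-1},r'_0)$ for $0\leq j\leq k$.
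Thus $\eta$ treats the subspace as the output, $\etaall$ treats the ordered basis as the output, and $\eta\leq\etaall\leq1$.

Without the requirement that $A'$ and $B'$ be Hermitian, the error \eqref{eq:eta} of the TOAR output is $O(\epsilon)$ for $\|A\|,\|B\|\leq1$.
This is the main result of \cite{MP}.
Its proof moves all the columns of $Q$ by a single matrix close to the identity.

To see what changes in the Hermitian case, notice that
\begin{equation}\label{eq:JC}
J(A)C(A,B)=I\oplus B.
\end{equation}
For a Hermitian $W\in\C^{k\times k}$ and any $\uH\in\C^{k\times(k-1)}$, we define the \emph{defect}
\[
D(W,\uH):=\uI^*W\uH-\uH^*W\uI,
\]
and we call the pair $(W,\uH)$ \emph{consistent} if its defect is zero.
By \eqref{eq:JC}, if $A$ and $B$ are Hermitian, then
\begin{equation}\label{eq:consistent}
C(A,B)\mathbf Z_-=\mathbf Z\uH\quad\Longrightarrow\quad(\mathbf Z^*J(A)\mathbf Z,\uH)\mbox{ is consistent.}
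\end{equation}
This is the usual solvability condition of Hermitian mapping problems; compare \cite{AA}.
An $\epsilon$--run gives a pair with defect $O(\epsilon)$.
Since $J(A)$ is indefinite, $W$ can be singular, and we shall see that the pair can then be far from all consistent pairs.

\section{Lower bounds for the Hermitian mixed error of the TOAR method}\label{sec:lower}

All the examples in this section have the following properties.
\begin{itemize}
\item[(P1)] The matrices $-A$ and $-B$ are positive definite, of size $n=2k+4$, with norms at most $1$ and condition numbers at most $2$.
\item[(P2)] The run is deflation--free, with $\nu=O(1)$.
\item[(P3)] The run has zero residual for a pair $(A,B+\Delta B)$ with $\|\Delta B\|\leq\epsilon$.
\end{itemize}
By (P1), the quadratic is a damped mechanical system with well--conditioned coefficients.
By (P3), the run is what TOAR returns if each product $Bx$ is evaluated as $(B+\Delta B)x$ and all other operations are exact.
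More careful orthogonalization is therefore no remedy.

We now state the two main results.
Their proofs are given at the end of the section.

\begin{theorem}\label{thm:real}
Let $0<\epsilon\leq\epsilon_0$ and $k\geq13(\lceil\log_2(1/\epsilon)\rceil+3)$.
There are real symmetric matrices $A,B$ and a real $\epsilon$--run of length $k$ that satisfy {\rm(P1)--(P3)} and
\[
\beta\geq c\quad\mbox{and}\quad\etaall\geq c.
\]
\end{theorem}

\begin{theorem}\label{thm:complex}
Let $0<\epsilon\leq\epsilon_0$, let $\ell\geq2$ be an integer, and let $k\geq42\ell+22$.
There are complex Hermitian matrices $A,B$ and an $\epsilon$--run of length $k$ that satisfy {\rm(P1)--(P3)} and
\[
\beta\geq c\,\epsilon^{2/\ell}\quad\mbox{and}\quad\eta\geq\frac{c\,\epsilon^{1/\ell}}{\ell}.
\]
In particular, the choice $\ell=\lceil\log_2(1/\epsilon)\rceil$ gives $\beta\geq c$ and $\eta\geq c/\log(1/\epsilon)$.
\end{theorem}

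\begin{remark}
Allowing a Hermitian perturbation $\Delta$ of the leading coefficient only changes the constants.
Indeed, if $(I+\Delta)r_i=A'r_{i-1}+B'r_{i-2}$, then the vectors $(I+\Delta)^{1/2}r_i$ satisfy a monic Hermitian recurrence whose coefficients are $A'+O(\|\Delta\|)$ and $B'+O(\|\Delta\|)$.
\end{remark}

We need three lemmas.
The first one turns a pair $(W,\uH)$ into a run.
The quadratic is bordered in such a way that the subspace $\mathcal S_k$ determines the pair, even though the starting vectors are free.
We denote by $\zeta$ the infimum of $\max\{\|W'-W\|,\|\uH'-\uH\|\}$ over all consistent pairs $(W',\uH')$, and by $\zeta_{\rm all}$ the same infimum with $\uH'$ required to be Hessenberg.

\begin{lemma}\label{lemma:realize}
Let $W\in\C^{k\times k}$ be Hermitian and let $\uH\in\C^{k\times(k-1)}$ be Hessenberg, with $\|W\|,\|\uH\|\leq10$ and $\|D(W,\uH)\|\leq\delta$.
Assume that all subdiagonal entries of $\uH$ have modulus at least $\beta_0>0$, and that $|h_{k,k-1}|\geq1/2000$.
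Then there are Hermitian $A,B$ and a $\delta$--run of length $k$ that satisfy {\rm(P1)--(P3)} with $\epsilon=\delta$, and
\[
\beta\geq c\beta_0,\quad\zeta=O(\eta+\delta),\quad\zeta_{\rm all}=O(\etaall+\delta).
\]
The matrices and the run are real if $W$ and $\uH$ are real.
\end{lemma}

\begin{proof}
\emph{Step 1: the quadratic.}
Write $D=D(W,\uH)$ and define
\[
X:=\begin{bmatrix}\uH&0\\0&1\end{bmatrix},\quad Y:=\begin{bmatrix}I_k\\0\end{bmatrix}\quad\mbox{in }\C^{(k+1)\times k},
\]
so that $X_-=Y\uH$.
Let
\[
A_0:=Y(X^*Y+Y^*X-W)Y^*\quad\mbox{and}\quad F:=(X-A_0Y)\uH.
\]
Then $Y_-^*F=\uI^*W\uH-\uH^*\uH$, and hence $Y_-^*F-F^*Y_-=D$.
The Hermitian matrix
\[
B_0:=FY_-^*+Y_-F^*-\tfrac12Y_-(Y_-^*F+F^*Y_-)Y_-^*
\]
satisfies $B_0Y_-=F-\frac12Y_-D$.
With $\Delta_0:=\frac12Y_-DY_-^*$, we get $A_0X_-+(B_0+\Delta_0)Y_-=X\uH$.

Choose $\begin{bmatrix}N_1&N_2\end{bmatrix}\in\C^{(k+3)\times2(k+1)}$ with orthonormal rows and with null space spanned by the columns of $\left[\begin{smallmatrix}X_-\\Y_-\end{smallmatrix}\right]$.
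Put
\[
A_1:=\begin{bmatrix}A_0&N_1^*\\N_1&0\end{bmatrix},\quad
B_1:=\begin{bmatrix}B_0&N_2^*\\N_2&0\end{bmatrix},\quad
Q:=\begin{bmatrix}I_{k+1}\\0\end{bmatrix},\quad
\mathbf Z:=\begin{bmatrix}QX\\QY\end{bmatrix}.
\]
The matrices $A_1$, $B_1$, $\mathbf Z$ and $\mathbf Z^\dagger$ are $O(1)$, and
\begin{equation}\label{eq:model}
C(A_1,B_1+Q\Delta_0Q^*)\mathbf Z_-=\mathbf Z\uH,\quad\mathbf Z^*J(A_1)\mathbf Z=W.
\end{equation}
Moreover, for every $\mathbf x$ with both blocks in $\spn\{Q\}$,
\begin{equation}\label{eq:rigid}
\left\|(I-QQ^*)\begin{bmatrix}A_1&B_1\end{bmatrix}\mathbf x\right\|=\min_u\|\mathbf x-\mathbf Z_-u\|.
\end{equation}

\emph{Step 2: the run.}
For a small absolute constant $\alpha>0$, the matrices
\begin{equation}\label{eq:shift}
A:=\alpha A_1-\tfrac12I,\quad B:=\alpha^2B_1+\tfrac\alpha4A_1-\tfrac1{16}I
\end{equation}
satisfy (P1).
For any two pairs related by \eqref{eq:shift},
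\[
C(A,B)=T\left(\alpha C(A_1,B_1)-\tfrac14I\right)T^{-1},\quad\mbox{where }
T:=\begin{bmatrix}\alpha I&-\frac14I\\0&I\end{bmatrix}.
\]
The matrix $T$ preserves the bottom block of a vector and the span of its two blocks.
So the two pairs have the same sequences of second--order Krylov subspaces, for corresponding starting vectors.

Let $T\mathbf Z=\mathbf VR$ be a thin QR factorization, and let $R_0$ be the leading $(k-1)\times(k-1)$ block of $R$.
Both $R$ and $R^{-1}$ are $O(1)$.
The matrices $Q$, $\mathbf U:=(I_2\otimes Q)^*\mathbf V$ and $R(\alpha\uH-\frac14\uI)R_0^{-1}$ form a $\delta$--run for $(A,B)$ with $\beta\geq c\beta_0$.
It satisfies (P3) with $\Delta B=\alpha^2Q\Delta_0Q^*$.
It satisfies (P2) because $K$ is block upper triangular, with diagonal blocks $R^{-1}$ and $\alpha/r_{kk}$, and $\|K\|\leq2$.

\emph{Step 3: the bound for $\zeta$.}
Let $\xi>\eta+\delta$.
We may assume that $\xi$ is small, since $(0,\uH)$ is consistent and so $\zeta\leq\zeta_{\rm all}\leq10$.
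Inverting \eqref{eq:shift}, we find Hermitian matrices $A_1'=A_1+O(\xi)$ and $B_1'=B_1+O(\xi)$, and starting vectors, whose subspaces $\mathcal G_j'$ satisfy $\dist(\mathcal S_k,\mathcal G_k')\leq\xi$.
In particular $\dim\mathcal G'_k=k+1$.
So the associated Krylov subspaces $\mathcal K_j'$ of $C':=C(A_1',B_1')$ have dimension $j$ for $j\leq k$.

Let $\mathbf x\in\mathcal K'_{k-1}$ be a unit vector.
Its two blocks and the vector $\begin{bmatrix}A_1'&B_1'\end{bmatrix}\mathbf x$ belong to $\mathcal G'_k$.
Applying \eqref{eq:rigid} to $(I_2\otimes QQ^*)\mathbf x=\mathbf x+O(\xi)$, we see that $\mathbf x$ is within $O(\xi)$ of $\spn\{\mathbf Z_-\}$.
The dimensions agree, so $\dist(\mathcal K'_{k-1},\spn\{\mathbf Z_-\})=O(\xi)$.
Projecting $\mathbf Z_-$ onto $\mathcal K'_{k-1}$ therefore gives a basis $\mathbf Z'_-=\mathbf Z_-+O(\xi)$ of that subspace.
We append the column
\[
\mathbf z_k':=\frac1{h_{k,k-1}}\Big(C'\mathbf z'_{k-1}-\sum_{i<k}h_{i,k-1}\mathbf z'_i\Big).
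\]
By \eqref{eq:model}, the result is a basis $\mathbf Z'=\mathbf Z+O(\xi)$ of $\mathcal K'_k$.
The pair
\begin{equation}\label{eq:newpair}
W':=\mathbf Z'^*J(A_1')\mathbf Z',\quad\uH':=\mathbf Z'^\dagger C'\mathbf Z'_-
\end{equation}
is consistent by \eqref{eq:consistent}, and it is within $O(\xi)$ of $(W,\uH)$ by \eqref{eq:model}.

\emph{Step 4: the bound for $\zeta_{\rm all}$.}
If $\xi>\etaall+\delta$, we may assume in Step 3 that $\dist(\mathcal S_j,\mathcal G'_j)\leq\xi$ for $0\leq j\leq k$.
Let $\Omega$ be a unitary matrix whose first $j+1$ columns span $\mathcal G_j'$ for each such $j$.
We use Arveson's distance formula \cite{Arveson}: the distance in the spectral norm from a square block matrix to the block upper triangular matrices is the largest norm of its lower left corners strictly below the block diagonal.
For $\Omega^*$, with block sizes $1,\hdots,1,n-k-1$, these corners have norms $\dist(\mathcal S_j,\mathcal G_j')$.
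So there is a block upper triangular $R'$ with $\|\Omega R'-I\|\leq\xi$.
The matrix $Q':=\Omega R'Q$ satisfies $\|Q'-Q\|\leq\xi$, and its first $j+1$ columns span $\mathcal G'_j$.

Both $Z'^{[2]}$ and $Q'Y$ are bases of $\mathcal G'_{k-1}$ of the form $QY+O(\xi)$.
After multiplying $\mathbf Z'$ on the right by a matrix $I+O(\xi)$, we may assume that they are equal.
The map $\mathbf x\mapsto x^{[2]}$ is injective on $\mathcal K'_k$ and sends $\mathcal K'_j$ onto $\mathcal G'_{j-1}$.
Hence the first $j$ columns of $\mathbf Z'$ now span $\mathcal K'_j$ for every $j\leq k$, and $\uH'$ in \eqref{eq:newpair} is Hessenberg.
\end{proof}

It remains to find pairs with a small defect that are far from consistent pairs.
We use weighted shifts, as is customary in the theory of almost commuting matrices \cite{Davidson}.
In the first example, $W$ is built from an approximate left eigenvector localized in the interior, like the pseudomodes in \cite{TC}.

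\begin{lemma}\label{lemma:real}
Let $m\geq2$ and $k\geq13m$.
There is a real pair $(W,\uH)$ that satisfies the hypotheses of Lemma \ref{lemma:realize} with $\beta_0=1/2000$ and $\delta=2^{3-m}$, and for which $\zeta_{\rm all}\geq1/2000$.
\end{lemma}

\begin{proof}
Let $y\in\mathbb R^k$ have entries $y_j=2^{-|j-m|}$, and let $W:=yy^T$.
Then $\|W\|\leq5/3$ and $w_{mm}=1$.
With $e_0:=0$, define
\[
\uH e_j:=\theta_je_{j-1}+\beta_0e_{j+1},\quad\mbox{where }
\theta_j:=\begin{cases}2-4\beta_0,&j<m,\\2-\beta_0,&j=m,\\1/2-\beta_0/4,&j>m.\end{cases}
\]
Since $\theta_jy_{j-1}+\beta_0y_{j+1}=y_j$ for $2\leq j\leq k-1$, we have
\[
y^T\uH=y^T\uI-(1-2\beta_0)2^{1-m}e_1^T.
\]
It follows that $\|D(W,\uH)\|\leq2^{3-m}$.

Suppose that $(W',\uH')$ is consistent, that $\uH'$ is Hessenberg, and that this pair is within $1/2000$ of $(W,\uH)$.
We prove that $|w'_{mm}|<1/4$, which is a contradiction.

We regard finite vectors and matrices as padded with zeros.
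On the space of square--summable sequences, let $\Theta e_j:=\theta_je_{j-1}$ and $\Gamma e_j:=e_{j+1}/\theta_{j+1}$.
Then $\Theta\Gamma=I$, $\|\Theta\|\leq2$ and $\|\Gamma\|\leq2.001$.
Let $E$ be the difference between $\uH'$ and the leading $k\times(k-1)$ block of $\Theta$, and let $T:=\Theta+E$.
The matrix $E$ is Hessenberg and $\|E\|\leq10^{-3}$.

Consistency says that $u^*W'Tv=(Tu)^*W'v$ for $u,v\in\spn\{e_1,\hdots,e_{k-1}\}$.
Each application of $T$ increases the last nonzero index of a vector by at most one.
Therefore, with $s:=4m$,
\begin{equation}\label{eq:move}
u^*W'T^sv=(T^su)^*W'v\quad\mbox{for }u,v\in\spn\{e_1,\hdots,e_{9m}\}.
\end{equation}

We also use the weighted norm $\|x\|_w^2:=\sum_j100^j|x_j|^2$ and its operator norm.
Clearly $\|\Theta\|_w\leq0.2$ and $\|\Gamma\|_w\leq20.01$.
The matrix with entries $z^{j-i+1}E_{ij}$ is a polynomial in $z$, because $E$ is Hessenberg, and its norm is $\|E\|$ when $|z|=1$.
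The maximum principle at $z=1/10$ gives $\|E\|_w\leq10\|E\|\leq0.01$.
So the Neumann series for $\Gamma':=\Gamma(I+E\Gamma)^{-1}$ converges in both norms, and
\[
T\Gamma'=I,\quad\|T\|\leq2.001,\quad\|T\|_w\leq0.21,\quad\|\Gamma'\|\leq2.01,\quad\|\Gamma'\|_w\leq25.1.
\]

Let $x:=\Gamma'^se_m$, and let $u$ consist of the first $9m$ entries of $x$.
Then $T^sx=e_m$ and $\|x-u\|\leq10^{-9m}\|x\|_w\leq10^{-8m}25.1^{4m}$.
Consequently,
\begin{align*}
\|e_m-T^su\|&\leq(2.001\cdot25.1)^{4m}10^{-8m}\leq10^{-m},\\
\|u\|\,\|T^se_m\|&\leq(2.01\cdot0.21)^{4m}10^m\leq3^{-m}.
\end{align*}
By \eqref{eq:move}, $w'_{mm}=(e_m-T^su)^*W'e_m+u^*W'T^se_m$.
Since $\|W'\|\leq2$ and $m\geq2$, we get $|w'_{mm}|\leq2(10^{-m}+3^{-m})<1/4$.
\end{proof}

In the second example we cannot use the Hessenberg form of $\uH'$.
We show instead that consistency would produce a subspace of low dimension which is nearly invariant under a long cyclic shift, apart from two directions, and which nearly contains three distant coordinate vectors.
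A trace estimate, in the spirit of Halmos's proof that the shift is not quasitriangular \cite{Halmos}, rules this out.

\begin{lemma}\label{lemma:complex}
Let $\ell\geq2$, $k\geq42\ell+22$ and $0<\tau\leq1/2$.
There is a complex pair $(W,\uH)$ that satisfies the hypotheses of Lemma \ref{lemma:realize} with $\beta_0=\tau^2$ and $\delta=5\tau^\ell$, and for which $\zeta\geq c\tau/\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: the pair.}
Let $m:=3(2\ell+1)$ and $N:=k-1-m\geq6m$.
Let $f_1,\hdots,f_N$ be the coordinate vectors of $\C^N$, with indices taken modulo $N$, and let $Sf_j:=f_{j+1}$.
Label the coordinates of $\C^m$ by the pairs $(a,t)$, with $a=0,1,2$ and $-\ell\leq t\leq\ell$, in lexicographic order.
Let $F\in\C^{m\times m}$ be zero outside its subdiagonal.
Its subdiagonal entry in column $(a,t)$ is $\tau^2$ if $t<0$, and $1$ if $t\geq0$.
Let $G\in\C^{m\times N}$ have rows
\[
e_{(a,t)}^*G:=\tau^{|t|}f^*_{2am-t}.
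\]
These rows are orthogonal, so $\|G\|=1$.
Row $(a,t)$ of $\tau GS-F^*G$ vanishes for $t<\ell$, and its norm is at most $\frac32\tau^\ell$ for $t=\ell$.
With $H_1:=F+3\mathrm iI$ and $H_2:=\tau S-3\mathrm iI$, we obtain
\begin{equation}\label{eq:intertwine}
\|GH_2-H_1^*G\|=\|\tau GS-F^*G\|\leq3\tau^\ell.
\end{equation}

The map $X\mapsto XH_1-H_2X$ differs from multiplication by $6\mathrm i$ by a map of norm at most $2$.
So $XH_1-H_2X=f_1e_m^*$ has a solution with $\|X\|\leq1/4$, and
\[
H:=\begin{bmatrix}H_1&0\\f_1e_m^*&H_2\end{bmatrix}=R(H_1\oplus H_2)R^{-1},\quad\mbox{where }R:=\begin{bmatrix}I&0\\X&I\end{bmatrix}.
\]
We define
\[
\uH:=\begin{bmatrix}H\\e_{k-1}^*\end{bmatrix},\quad
W:=\left(R^{-*}\begin{bmatrix}0&G\\G^*&0\end{bmatrix}R^{-1}\right)\oplus0.
\]
The matrix $\uH$ is Hessenberg, with subdiagonal entries in $\{\tau^2,\tau,1\}$, the last one being $1$.
Both norms are less than $10$.
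By \eqref{eq:intertwine}, $\|D(W,\uH)\|\leq(5/4)^2\cdot3\tau^\ell\leq5\tau^\ell$.

\emph{Step 2: a nearly invariant subspace.}
Let $(W',\uH')$ be a consistent pair within a small distance $\xi$ of $(W,\uH)$.
Write $\uI^*W'=\begin{bmatrix}W_0'&w\end{bmatrix}$ and $\uH'=\left[\begin{smallmatrix}H'\\b^*\end{smallmatrix}\right]$.
Then $W_0'H'-H'^*W_0'=bw^*-wb^*$ has rank at most two.

The resolvent of $H_1\oplus H_2$ has norm at most $1$ on the circles $|z\mp3\mathrm i|=2$.
Hence the corresponding spectral projectors $\Pi_1',\Pi_2'$ of $R^{-1}H'R$ differ by $O(\xi)$ from the coordinate projectors $\Pi_1,\Pi_2$.
The matrix $R':=R(\Pi_1'\Pi_1+\Pi_2'\Pi_2)=R+O(\xi)$ satisfies $R'^{-1}H'R'=H_1'\oplus H_2'$, with $H_i'=H_i+O(\xi)$.
The $(1,2)$ block $G'$ of $R'^*W_0'R'$ then satisfies
\[
G'=G+O(\xi)\quad\mbox{and}\quad\mathrm{rank}(H_2'^*G'^*-G'^*H_1')\leq2.
\]

Let $P$ be the orthogonal projector onto $\spn\{G'^*\}$, so that $\mathrm{rank}\,P\leq m$.
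The matrix
\[
(I-P)H_2'^*P=(I-P)(H_2'^*G'^*-G'^*H_1')(G'^*)^\dagger
\]
has rank at most two, and it equals $\tau\Lambda+O(\xi)$, where $\Lambda:=(I-P)S^*P$.
Thus $\Lambda$ has norm at most $1$, rank at most $m$, and third singular value $O(\xi/\tau)$.
Its trace norm satisfies $\|\Lambda\|_1\leq2+O(m\xi/\tau)$.

\emph{Step 3: the trace estimate.}
Let $P_1:=S^*PS$ and $p_j:=f_j^*Pf_j$.
We have $P_1-P=(I-P)P_1-P(I-P_1)$.
The first term equals $\Lambda S$.
The two terms have the same singular values, because $P$ and $P_1$ have the same rank \cite{SS}.
The diagonal entries of $P_1-P$ are $p_{j+1}-p_j$, so
\begin{equation}\label{eq:TV}
\sum_{j=1}^N|p_{j+1}-p_j|\leq\|P_1-P\|_1\leq4+O(m\xi/\tau).
\end{equation}

On the other hand, $f_{2am}=G^*e_{(a,0)}$ is within $O(\xi)$ of $\spn\{G'^*\}$.
Hence $p_{2am}\geq1-O(\xi^2)$ for $a=0,1,2$.
Let $q_a$ be the smallest $p_j$ with $2am<j\leq2(a+1)m$.
Since $\sum_jp_j\leq m$, we have $q_0+q_1+q_2\leq1/2$.
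Going once around the cycle, we meet the three large values and the three small values alternately.
The left--hand side of \eqref{eq:TV} is therefore at least
\[
2\sum_{a=0}^2(p_{2am}-q_a)\geq5-O(\xi^2).
\]
This forces $\xi\geq c\tau/m$.
\end{proof}

We can now prove the two theorems.

\begin{proof}{\bf (of Theorem \ref{thm:real})}.
Apply Lemma \ref{lemma:realize} to the pair in Lemma \ref{lemma:real}, with $m=\lceil\log_2(1/\epsilon)\rceil+3$.
Then $\delta\leq\epsilon$ and $1/2000\leq\zeta_{\rm all}=O(\etaall+\epsilon)$.
The result follows if $\epsilon_0$ is small.
\end{proof}

\begin{proof}{\bf (of Theorem \ref{thm:complex})}.
Apply Lemma \ref{lemma:realize} to the pair in Lemma \ref{lemma:complex}, with $\tau=\min\{1/2,(\epsilon/5)^{1/\ell}\}\geq c\epsilon^{1/\ell}$.
Then $\delta\leq\epsilon$ and $\eta+\delta\geq c\tau/\ell$.
Since $\ell-1\geq\ell/2$,
\[
\frac{\delta}{\tau/\ell}=5\ell\tau^{\ell-1}\leq5\ell\,2^{-\ell/4}\epsilon^{1/4}=O(\epsilon^{1/4}).
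\]
So the term $\delta$ can be dropped, with a smaller $c$, if $\epsilon_0$ is small.
\end{proof}

\begin{remark}\label{remark:real}
For real data, we obtain only a weaker lower bound for $\eta$, which still excludes $\eta=O(\epsilon)$.
Let $k=5$ and $\tau=\sqrt\epsilon/2$.
Let $T$ be the $4\times4$ skew--symmetric tridiagonal matrix with unit subdiagonal, which is nonsingular.
The pair $W=\tau I_4\oplus0$, $\uH=\left[\begin{smallmatrix}\tau T\\e_4^T\end{smallmatrix}\right]$ has defect $2\tau^2T$, of norm at most $\epsilon$.
If a consistent pair lies within $\xi$ of it, then, as in Step 2 above, some matrix $2\tau^2T+O(\tau\xi+\xi^2)$ has rank at most two.
Hence $\zeta\geq c\tau$, and for small $\epsilon$ Lemma \ref{lemma:realize} gives a real $\epsilon$--run with $\eta\geq c\sqrt\epsilon$.
\end{remark}

\section{Upper bounds, and stability of the TOAR method for hyperbolic problems}\label{sec:upper}

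We now show that the examples of Section \ref{sec:lower} have the right order, and we identify a class of problems in which they cannot occur.
A monic Hermitian quadratic is \emph{hyperbolic} if it is negative definite at some real point.
Overdamped systems are the main example; see \cite{TM}.

\begin{theorem}\label{thm:upper}
Let $A,B$ be Hermitian with $\|A\|,\|B\|\leq1$, and consider an $\epsilon$--run of length $k\geq2$, with $0<\epsilon\leq1$.
\begin{itemize}
\item[\rm(i)] We always have $\eta=O(\epsilon^{1/k})$.
\item[\rm(ii)] If the run is deflation--free, then $\etaall=O\big(\nu(1+6/\beta)^k\epsilon\big)$.
\item[\rm(iii)] If $\mu^2I-\mu A-B\preceq-\gamma I$ for some $\mu\in\mathbb R$ and $0<\gamma\leq1$, then $\eta=O(\gamma^{-3/2}\epsilon)$.
If the run is also deflation--free, then $\etaall=O(\nu\gamma^{-3/2}\epsilon\log k)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:sharp}
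Let $0<\epsilon\leq\epsilon_0$, and consider $\epsilon$--runs for Hermitian pairs of any size with $\|A\|,\|B\|\leq1$.
\begin{itemize}
\item[\rm(i)] For $k\geq106$, the supremum over all complex runs of length $k$ satisfies
\[
\frac{c\,\epsilon^{74/k}}{k}\leq\sup\eta=O(\epsilon^{1/k}).
\]
\item[\rm(ii)] Let $c_1>0$ be fixed and sufficiently small.
As $\epsilon\to0$, the shortest deflation--free run with $\beta\geq c_1$, $\nu\leq1/c_1$ and $\etaall\geq c_1$ has length of exact order $\log(1/\epsilon)$, both for real and for complex data.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), use Theorem \ref{thm:upper}(i), and Theorem \ref{thm:complex} with $\ell=\lfloor(k-22)/42\rfloor$.
Here $\ell\geq2$ and $k\leq42\ell+63\leq74\ell$.
For (ii), use Theorems \ref{thm:real} and \ref{thm:upper}(ii).
\end{proof}

For the proof of Theorem \ref{thm:upper}, we work with the projected matrices
\[
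\widehat A:=Q^*AQ,\quad\widehat B:=Q^*BQ,\quad\widehat C:=C(\widehat A,\widehat B),\quad\widehat J:=J(\widehat A),\quad W:=\mathbf U^*\widehat J\mathbf U.
\]
The matrices $\widehat C$, $\widehat J$ and $\widehat J^{-1}$ have norm at most $2$.
From \eqref{eq:run} and \eqref{eq:JC},
\begin{equation}\label{eq:small}
\|\widehat C\mathbf U_--\mathbf U\uH\|\leq\epsilon,\quad\|\uH\|\leq3,\quad\|D(W,\uH)\|\leq4\epsilon.
\end{equation}

We call $\uH'=\left[\begin{smallmatrix}H'\\b^*\end{smallmatrix}\right]$ \emph{observable} if $\uH'-\lambda\uI$ has full column rank for all $\lambda\in\C$.
By the Hautus test, this means that $b,H'^*b,\hdots,(H'^*)^{k-2}b$ are linearly independent.
If $R_0$ contains the Gram--Schmidt basis of these vectors in reverse order, then $(R_0\oplus1)^*\uH'R_0$ is unreduced Hessenberg.
Therefore, if $C'\mathbf Z_-=\mathbf Z\uH'$ with $\mathbf Z$ of full column rank and $\uH'$ observable, then $\spn\{\mathbf Z_-\}$ is a Krylov subspace of $C'$.
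Lemma \ref{lemma:generic} shows that observability costs nothing.

\begin{lemma}\label{lemma:generic}
If $(W',\uH')$ is consistent, there are observable matrices $\uH''$ arbitrarily close to $\uH'$ such that $(W',\uH'')$ is consistent.
\end{lemma}

\begin{proof}
The matrices that form a consistent pair with $W'$ make up a real vector space.
On this space, observability is the nonvanishing of a polynomial, so it suffices to find one observable element.

Let $R$ and $R_0$ be nonsingular with $R\uI=\uI R_0$.
The substitution $(W',\uH'')\mapsto(R^*W'R,R^{-1}\uH''R_0)$ preserves consistency and observability.
We use it to diagonalize the leading block of $W'$ and to eliminate in the last column.
We may thus assume that $\uI^*W'=\begin{bmatrix}\Sigma\oplus0&w\end{bmatrix}$, where $\Sigma$ is a diagonal matrix of signs of size $\rho$, and either $w=0$, or $\rho<k-1$ and $w=e_{k-1}$.

Let $T$ be a real symmetric unreduced tridiagonal matrix of size $\rho$.
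Let $\uH''$ have leading block $\Sigma T$, ones in the remaining subdiagonal positions, and zeros elsewhere.
It is unreduced Hessenberg, hence observable, and $\uI^*W'\uH''=(T\oplus0)+we_{k-1}^*$ is Hermitian.
\end{proof}

The next lemma is the standard solution of the Hermitian mapping problem \cite{AA,chart}, in the form that we need.

\begin{lemma}\label{lemma:lift}
Let $M$ and $MC_0$ be Hermitian, with $M,M^{-1},C_0=O(1)$, and let $\mathbf Z$ have $k$ orthonormal columns.
Let $(W',\uH')$ be consistent, with
\[
\|W'-\mathbf Z^*M\mathbf Z\|\leq\xi\quad\mbox{and}\quad\|C_0\mathbf Z_--\mathbf Z\uH'\|\leq\xi,
\]
where $\xi$ is small.
Put $M':=M+\mathbf Z(W'-\mathbf Z^*M\mathbf Z)\mathbf Z^*$.
Then there is $C_0'=C_0+O(\xi)$ such that $M'C_0'$ is Hermitian and $C_0'\mathbf Z_-=\mathbf Z\uH'$.
\end{lemma}

\begin{proof}
Let $F:=M'\mathbf Z\uH'-MC_0\mathbf Z_-=O(\xi)$.
The matrix $\mathbf Z_-^*F=\uI^*W'\uH'-\mathbf Z_-^*MC_0\mathbf Z_-$ is Hermitian.
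So $E:=F\mathbf Z_-^*+\mathbf Z_-F^*-\mathbf Z_-(\mathbf Z_-^*F)\mathbf Z_-^*$ is Hermitian and satisfies $E\mathbf Z_-=F$.
Take $C_0':=M'^{-1}(MC_0+E)$.
\end{proof}

The last lemma returns to the quadratic.
In \cite{MP}, the companion form is restored by a similarity close to the identity.
Here the same transformation must also restore the form of $J$ by congruence.
Congruences close to the identity are used for a similar purpose in \cite{DPV}, for polynomials of odd degree.

\begin{lemma}\label{lemma:recover}
Let $\xi\geq\epsilon$.
Assume that $J'$ and $J'C'$ are Hermitian, that $\|J'-\widehat J\|\leq\xi$ and $\|C'-\widehat C\|\leq\xi$, and that $C'\mathbf U_-=\mathbf U\uH'$ with $\uH'$ observable.
Then $\eta=O(\xi)$.
If, in addition, the run is deflation--free and $\uH'$ is unreduced Hessenberg, then $\etaall=O(\nu\xi)$.
\end{lemma}

\begin{proof}
We may assume that $\xi$ is small, because the errors are at most $1$ and $\nu\geq1/2$.

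\emph{Step 1: the projected quadratic.}
For Hermitian $Z$, write $L_Z:=\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$.
The equation $L_Z^*J'L_Z=0$ reads
\[
Z=\tfrac12\big(Z\widehat AZ-L_Z^*(J'-\widehat J)L_Z\big).
\]
The right--hand side is a contraction of the set of Hermitian matrices with $\|Z\|\leq\xi$ into itself, so there is a solution in that set.
By \eqref{eq:JC}, $L_Z^*J'C'L_Z=I+O(\xi)$.
Define
\begin{align*}
L_1&:=L_Z(L_Z^*J'C'L_Z)^{-1/2},&\widehat A'&:=L_1^*J'C'^2L_1,\\
L_2&:=C'L_1-L_1\widehat A',&\widehat B'&:=L_2^*J'C'L_2,
\end{align*}
and $S:=\begin{bmatrix}L_1&L_2\end{bmatrix}$.
The matrices $\widehat A'$ and $\widehat B'$ are Hermitian.
Comparing with the unperturbed case, we get $\widehat A'=\widehat A+O(\xi)$, $\widehat B'=\widehat B+O(\xi)$ and $S=I+O(\xi)$.
From $L_1^*J'L_1=0$ and $L_1^*J'C'L_1=I$, we find in turn
\[
L_1^*J'C'L_2=0,\quad L_1^*J'L_2=I,\quad L_2^*J'L_2=-\widehat A'.
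\]
Thus $S^*J'S=J(\widehat A')$ and $S^*J'C'S=I\oplus\widehat B'$.
By \eqref{eq:JC}, $S^{-1}C'S=C(\widehat A',\widehat B')$.
So $\mathbf U':=S^{-1}\mathbf U=\mathbf U+O(\xi)$ satisfies $C(\widehat A',\widehat B')\mathbf U'_-=\mathbf U'\uH'$.
In particular, $\mathcal K:=\spn\{\mathbf U_-'\}$ is a Krylov subspace of $C(\widehat A',\widehat B')$ of dimension $k-1$.
Let $r'_{-1},r'_0,\hdots\in\C^d$ be the corresponding second--order sequence.

\emph{Step 2: the full quadratic.}
Complete $Q$ to a unitary matrix $\begin{bmatrix}Q&Q_\perp\end{bmatrix}$, and let $N:=Q_\perp^*\begin{bmatrix}AQ&BQ\end{bmatrix}$.
By \eqref{eq:run}, $\|N\mathbf U_-\|\leq\epsilon$, and hence $NP_{\mathcal K}=O(\xi)$.
In this basis, replace the $(1,1)$ blocks of $A$ and $B$ by $\widehat A'$ and $\widehat B'$.
Replace their $(2,1)$ blocks by the two halves of $N(I-P_{\mathcal K})$, and their $(1,2)$ blocks by the adjoints of these.
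We obtain Hermitian matrices $A'=A+O(\xi)$ and $B'=B+O(\xi)$ with
\[
C(A',B')(I_2\otimes Q)\mathbf x=(I_2\otimes Q)C(\widehat A',\widehat B')\mathbf x\quad\mbox{for }\mathbf x\in\mathcal K.
\]
So $Qr'_{-1},\hdots,Qr'_{k-1}$ satisfy the recurrence for $(A',B')$.

\emph{Step 3: the bound for $\eta$.}
If $r'_{-1},\hdots,r'_{k-1}$ span $\C^d$, then $\mathcal S_k=\mathcal G_k(A',B';Qr'_{-1},Qr'_0)$ and we are done.
Now $\det\begin{bmatrix}r'_{-1}&\cdots&r'_{d-2}\end{bmatrix}$ is a polynomial in the real coordinates of the Hermitian pair and of the starting vectors.
It is nonzero when $\widehat B'=0$, $\widehat A'$ is unreduced tridiagonal, $r'_{-1}=e_1$ and $r'_0=\widehat A'e_1$.
We can therefore make it nonzero by an arbitrarily small change of these data before Step 2.
Since $\mathcal K$ has full dimension $k-1$, it also changes arbitrarily little.
As $d\leq k+1$, this proves that $\eta=O(\xi)$.

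\emph{Step 4: the bound for $\etaall$.}
We omit the change made in Step 3 and take $\mathbf U'e_1$ as the starting vector.
The first $j$ columns of $\mathbf U'$ span the $j$th Krylov subspace.
The matrix $K':=\begin{bmatrix}U'^{[2]}&U'^{[1]}e_k\end{bmatrix}$ equals $(I+E)K$ with $E=O(\nu\xi)$, and we may assume that $\|E\|<1$.
Then $K'$ is nonsingular, and the first $j+1$ columns of $QK'$ span $\mathcal G_j(A',B';Qr'_{-1},Qr'_0)$, for $0\leq j\leq k$.
The same columns of $QK$ span $\mathcal S_j$.
So each of the distances is at most $\|E\|$.
\end{proof}

\begin{proof}{\bf (of Theorem \ref{thm:upper})}.
In each case we may assume that the claimed bound is small.

(i) Let $t:=\epsilon^{1/k}\leq1/4$.
The matrix $G:=\uI^*W$ has $k-1$ singular values.
So one of the $k$ intervals $(t^{i+1},t^i]$, with $0\leq i\leq k-1$, contains none of them.
Fix such an $i$.
Let $P$ be the orthogonal projector onto the span of the left singular vectors of $G$ with singular values at most $t^{i+1}$, and let $P_+:=P\oplus0$.
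Since $\|P_+W\|=\|PG\|\leq t^{i+1}$, the Hermitian matrix $W':=(I-P_+)W(I-P_+)$ satisfies $\|W'-W\|\leq2t^{i+1}$.

The matrix $G':=\uI^*W'$ satisfies $PG'=0$.
By Weyl's inequality, it has $\mathrm{rank}(I-P)$ singular values that are at least $t^i-2t^{i+1}\geq t^i/2$.
Hence $G'G'^\dagger=I-P$ and $\|G'^\dagger\|\leq2t^{-i}$.
The skew--Hermitian matrix $D':=D(W',\uH)$ satisfies $PD'P=0$ and, by \eqref{eq:small}, $\|D'\|\leq4\epsilon+12t^{i+1}\leq16t^{i+1}$.
Let
\[
E:=-\tfrac12G'^\dagger D'(I+P).
\]
Then $\|E\|\leq32t$ and $D(W',E)=-D'+PD'P=-D'$, so $(W',\uH+E)$ is consistent.
We finish by applying Lemma \ref{lemma:generic}, then Lemma \ref{lemma:lift} with $(M,C_0,\mathbf Z)=(\widehat J,\widehat C,\mathbf U)$, and then Lemma \ref{lemma:recover}.

(ii) We keep $\uH$ and construct a Hermitian $\Delta$, with zero diagonal, such that $D(W+\Delta,\uH)=0$.
Let $\Delta_j$, $H_j$ and $D_j$ be the leading $j\times j$ blocks of $\Delta$, $\uH$ and $D(W,\uH)$, starting from $\Delta_1=0$.
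Given $\Delta_j$, let $z$ be the last column of the skew--Hermitian matrix $-(D_j+\Delta_jH_j-H_j^*\Delta_j)$.
Let $x\in\C^j$ be the part of column $j+1$ of $\Delta$ above the diagonal.
The entries $(i,j)$ of $D(W+\Delta,\uH)$ with $i\leq j$ vanish if
\[
h_{j+1,j}x_i=z_i\quad\mbox{for }i<j,\quad\mbox{and}\quad h_{j+1,j}x_j=z_j/2,
\]
where we use that $z_j$ is purely imaginary.
With this choice, \eqref{eq:small} gives
\[
\|\Delta_{j+1}\|\leq\|\Delta_j\|+\|x\|\leq(1+6/\beta)\|\Delta_j\|+4\epsilon/\beta.
\]
Hence $\|\Delta\|\leq(1+6/\beta)^k\epsilon$.
Now apply Lemmas \ref{lemma:lift} and \ref{lemma:recover} as in (i).

(iii) The hypothesis implies $|\mu|\leq2$, and it is inherited by $(\widehat A,\widehat B)$.
Therefore
\[
M:=\widehat J(\widehat C-\mu I)=
\begin{bmatrix}I&0\\-\mu I&I\end{bmatrix}
\begin{bmatrix}I&0\\0&\widehat B+\mu\widehat A-\mu^2I\end{bmatrix}
\begin{bmatrix}I&-\mu I\\0&I\end{bmatrix}\succeq c\gamma I.
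\]
Let $T:=M^{1/2}$.
Since $M\widehat C$ is Hermitian, so is $C_0:=T\widehat CT^{-1}$.
Its norm is the spectral radius of $\widehat C$, which is at most $2$.
Let $T\mathbf U=\mathbf ZR$ be a thin QR factorization, let $R_0$ be the leading $(k-1)\times(k-1)$ block of $R$, and put $\uH_0:=R\uH R_0^{-1}$.
This matrix is unreduced Hessenberg, and
\[
C_0\mathbf Z_--\mathbf Z\uH_0=T(\widehat C\mathbf U_--\mathbf U\uH)R_0^{-1}=O(\gamma^{-1/2}\epsilon).
\]
So its square part $H_0$ satisfies $H_0-H_0^*=O(\gamma^{-1/2}\epsilon)$.

For the bound on $\eta$, replace $H_0$ by its Hermitian part and apply Lemma \ref{lemma:generic}.
This gives a consistent pair $(I,\uH_0')$ with $\uH_0'$ observable and $\uH_0'=\uH_0+O(\xi)$, where $\xi:=\gamma^{-1/2}\epsilon$.

For the bound on $\etaall$, subtract from $H_0$ the strictly upper triangular part of $H_0-H_0^*$ and half of its diagonal.
The result is Hermitian and tridiagonal, with the same subdiagonal.
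Triangular truncation of matrices of size at most $k$ increases the spectral norm by a factor $O(\log k)$ \cite{KP}.
So we get a consistent pair $(I,\uH_0')$ with $\uH_0'$ unreduced Hessenberg and $\uH_0'=\uH_0+O(\xi)$, where now $\xi:=\gamma^{-1/2}\epsilon\log k$.

In both cases, Lemma \ref{lemma:lift}, with the identity in place of $M$, gives a Hermitian $C_0'=C_0+O(\xi)$ with $C_0'\mathbf Z_-=\mathbf Z\uH_0'$.
Define $C'$ and $J'$ by
\begin{align*}
C'&:=T^{-1}C_0'T=\widehat C+O(\gamma^{-1/2}\xi),\\
J'^{-1}&:=T^{-1}(C_0'-\mu I)T^{-1}=\widehat J^{-1}+O(\gamma^{-1}\xi).
\end{align*}
Then $J'$ and $J'C'=M+\mu J'$ are Hermitian, and $C'\mathbf U_-=\mathbf U(R^{-1}\uH_0'R_0)$.
The matrix in parentheses is observable in the first case and unreduced Hessenberg in the second.
Lemma \ref{lemma:recover} gives both bounds.
\end{proof}

\section{Conclusions}

Within the normwise error model, the mixed stability of the TOAR method does not extend to Hermitian perturbations of Hermitian problems.
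For the computed subspace and complex data, the worst--case error is a power of $\epsilon$ whose exponent is of exact order $1/k$.
For the nested subspaces of the computed basis, and already for real positive definite coefficients, the error can reach a constant in $O(\log(1/\epsilon))$ steps.
Away from breakdown and deflation, it cannot do so in fewer steps, up to a constant factor.
Hyperbolicity with a fixed margin restores an error of order $\epsilon$ for the subspace.

One case remains open.
For the last subspace alone and real data, we have the upper bound $O(\epsilon^{1/k})$, but only the example of order $\sqrt\epsilon$ in Remark \ref{remark:real}.
We do not know whether the exponent tends to zero with $k$ in that case.

\end{document}
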